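# The Optimal Failure Exponent for Consensus of Unstable Agents in the Presence of Sampled Intermittent Communication and Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how reliably exponentially unstable agents with saturating inputs can reach consensus over an intermittent network. The agents are identical, linear, and stabilizable. They obtain relative states and messages at sampling instants, over directed graphs that jointly contain a spanning tree and follow a finite Markov chain with positive transition probabilities. We prove that the smallest worst-case probability of failure from an initial disagreement $\varepsilon$, over all distributed protocols, is $\varepsilon^{\kappa+o(1)}$. The exponent $\kappa$ is characterized exactly by the fastest open-loop mode and an optimal averaging rate of the network. The same rate gives a threshold for disturbance tolerance. Beyond it, if disturbances act on the fastest mode, every protocol diverges almost surely under some disturbance of arbitrarily small energy. We obtain a cut formula for $\kappa$ on undirected, balanced, and leader-follower networks, and show that it fails when the two directions of each link are lost independently.

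## I. Introduction

Teams of agents often need to agree on a common trajectory with limited actuators and unreliable links. For exponentially unstable agents these two limitations interact. Bounded inputs can correct only a bounded disagreement [2], [3], while a random outage can last long enough for any disagreement to become large.

Silva and Hsieh [1] posed the consensus problem for this combination over directed Markovian topologies. They asked for the region of convergence, the tolerable disturbance energy, and their dependence on the frequency of interactions, and proposed matrix inequalities for a static protocol. Because of long outages, such guarantees can in general hold only with some probability. The basic design question is then how small the probability of failure can be made by *any* distributed protocol.

Existing work answers neighboring questions. Without saturation, unstable agents under static protocols are studied for Markovian losses in [4] and for jointly connected graphs in [5]. For one source and one destination, Gupta *et al.* [6] and Dana *et al.* [7] characterize estimation over erasure networks by a cut condition. Bajović *et al.* [8] find a cut exponent for products of independent symmetric averaging matrices. A leaderless directed network has a further difficulty: the agents must choose a trajectory without knowing who has heard them. Its cost is quantified for adversarial graphs in [9], [10]. For random losses, Fraigniaud, Patt-Shamir, and Rajsbaum solve binary agreement between two processes [11], and show that repeating the best one-round rule is not optimal for three or more [12]. These works on agreement involve neither unstable dynamics nor input constraints.

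We solve the reliability problem for stabilizable linear agents that exchange relative information at sampling instants. The graphs must jointly contain a spanning tree and the transition probabilities must be positive; otherwise the directed Markovian network is arbitrary. Let $a>1$ be the open-loop growth factor per sample, and let $\varrho(p)$ be the best rate at which the network can contract the $p$th moment of the disagreement of static values. Our contributions are the following.

1. The optimal failure probability is $\varepsilon^{\kappa+o(1)}$, where $\kappa=\sup\{p:a^p\varrho(p)<1\}$. The lower bound allows nonlinear protocols with unlimited memory and messages.
2. Small finite-energy disturbances are tolerated with high probability if $a^2\varrho(2)<1$. If $a^2\varrho(2)>1$ and disturbances act on a fastest mode, no positive energy is tolerated.
3. The rate $\varrho(p)$ is a cut quantity for undirected, balanced, and leader-follower networks. For bidirectional networks with independent, equally likely losses in each direction, it is strictly worse than that quantity.

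In general, $\varrho(p)$ is the limit of a sequence of finite optimization problems, convex for $p\ge1$. The main step is the converse. It turns any sufficiently reliable controller into a fast averaging rule, by restarting the averaging at a failure time that no agent observes.

***Notation.*** The norm $\|\cdot\|$ is Euclidean, and $\|y\|_{\rm tv}=\frac12\sum_j|y_j|$. The $i$th row of $M$ is $M_i$. For a stochastic matrix, $\delta(M)=\max_{i,j}\|M_i-M_j\|_{\rm tv}$ is the Dobrushin coefficient. Averaging $N$ vectors with $M$ multiplies their diameter by at most $\delta(M)$, and $\delta(MM')\le\delta(M)\delta(M')$. Positive constants $c,C$ may change between lines. They depend only on the model and on fixed parameters such as $p$.

## II. Preliminaries and Problem Formulation

This section describes the network and the admissible protocols, and introduces the averaging problem to which consensus will be reduced.

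### A. Graph Theory

Let $\mathcal G_1,\dots,\mathcal G_s$ be directed graphs on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Round $k\ge1$ occurs at time $kh$ and uses $\mathcal G_{\theta_k}$, where $\theta_k$ is a Markov chain with transition matrix $P$ and natural filtration $\mathcal F_k$. An edge $(j,i)$ carries information from $j$ to $i$. We write $\Pr_\ell$ and $\mathbb E_\ell$ when $\theta_0=\ell$.

**Assumption 2.1.** All entries of $P$ are positive, and the union of the graphs has a directed spanning tree.

Sampling an irreducible continuous-time chain with generator $\Pi$ gives the positive matrix $P=e^{\Pi h}$. Positivity implies $\Pr_\ell\le C\Pr_{\ell'}$ on events determined by $\theta_1,\theta_2,\dots$. We denote by $\mathcal R$ the set of roots of the union graph. It is strongly connected in that graph, and no edge enters it.

A nonempty set $U\subseteq\mathcal V$ is *closed* in a graph if no edge enters it. Let $\varrho[U]$ be the spectral radius of the principal submatrix of $P$ on the modes where $U$ is closed, or zero if there are none. Define $\varrho[U,U']$ likewise, using the modes where both sets are closed. By the Perron–Frobenius theorem, the probability of staying in these modes for $n\ge1$ rounds is within constant factors of the $n$th power of that radius. Set
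$$
\varrho_{\rm cut}=\max_{U\cap U'=\emptyset}\varrho[U,U'],\qquad
\varrho_{\rm lead}=\min_{r\in\mathcal V}\max_{U\not\ni r}\varrho[U]. \tag{1}
$$
Choosing $r\in\mathcal R$ makes every submatrix in the second maximum proper. Also, one of two disjoint sets must avoid any given $r$. Hence $\varrho_{\rm cut}\le\varrho_{\rm lead}<1$.

The flow of information is described by *nodes* $(i,k)$, $k\ge0$. There is an *arc* $(j,k-1)\to(i,k)$ if $j=i$ or if $(j,i)$ is an edge in round $k$. We write $(j,l)\preceq(i,k)$, and call $(j,l)$ an *ancestor*, if a possibly empty path leads from it to $(i,k)$. The *view* of a node is the graph formed by its ancestors.

A window $(l,k]$ is *broadcast* if some source $r$ satisfies $(r,l)\preceq(i,k)$ for all $i$. It is *doubly broadcast* if it splits into two consecutive broadcast windows. Both properties persist when the window is enlarged.

**Lemma 2.1.** For every $\tilde\varrho>\varrho_{\rm cut}$ and every initial mode, the probability that $(0,n]$ is not doubly broadcast is at most $C\tilde\varrho^{\,n}$.

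*Proof.* We combine counting arguments of the kind used in [8], [9]. Divide the rounds greedily into minimal segments whose union graph has a spanning tree. Among $N^2$ segments, some agent is a root of at least $N$. Each of these enlarges the set reached by that agent until it equals $\mathcal V$. Thus $2N^2$ segments give a doubly broadcast window.

If there are fewer segments, delete the last round of each. At most $2N^2$ intervals remain, and none has a union graph with a spanning tree. On each interval, two disjoint sets therefore stay closed. There are polynomially many choices of intervals and sets. By the Markov property, each choice has probability at most $C\varrho_0^n$, for any fixed $\varrho_0\in(\varrho_{\rm cut},\tilde\varrho)$. ∎

### B. Dynamical Network

The agents obey
$$
\dot x_i=Ax_i+B\,\mathrm{sat}(u_i)+Dw_i,\qquad i\in\mathcal V, \tag{2}
$$
where $\mathrm{sat}$ clips each component to $[-u_{\max},u_{\max}]$, with $u_{\max}>0$. Initial states and disturbances are deterministic. The *energy* of $w$ is $\sum_i\int_0^\infty\|w_i\|^2dt$, and the *disagreement* is $d(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

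**Assumption 2.2.** The pair $(A,B)$ is stabilizable, and the largest real part $\lambda$ of an eigenvalue of $A$ is positive.

We put $a=e^{\lambda h}>1$.

**Definition 1.** The *record* of agent $i$ initially contains its label. In round $k$, for each in-neighbor $j$, the agent appends the record of $j$ from round $k-1$ and the measurement $x_j(kh)-x_i(kh)$. A *distributed protocol* is any map that assigns to $k$ and to the record after round $k$ a measurable input $u_i$ on $[kh,(k+1)h)$.

Thus the agents know the model and the time, but learn about the modes only through what they receive. For $w=0$, induction on $k$ gives two properties:

- **(P1)** The state $x_i(kh)$ and the record of $i$ after round $k$ depend only on the view of $(i,k)$ and on those $x_j(0)$ with $(j,0)\preceq(i,k)$.
- **(P2)** Adding the same vector to all initial states changes no record and no input.

**Definition 2.** For $w=0$ and a given initial mode $\ell$, the *optimal failure probability* is
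$$
F(\varepsilon)=\inf_{\text{protocols}}\ \sup_{d(0)\le\varepsilon}\ \Pr\nolimits_\ell\{d(t)\not\to0\}.
$$
The protocol may depend on $\varepsilon$.

### C. Consensus as an Averaging Problem

An *$n$-round rule* assigns to each possible view of $(i,n)$ a probability vector supported on $\{j:(j,0)\preceq(i,n)\}$. These vectors form the rows of a random stochastic matrix $M$. For $p>0$, define
$$
J_p(n)=\min_{n\text{-round rules}}\ \max_\ell\ \mathbb E_\ell\,\delta(M)^p. \tag{3}
$$
This is a finite-dimensional problem on a compact set, convex for $p\ge1$, and $J_p(0)=1$. Applying two rules in succession gives $J_p(n+n')\le J_p(n)J_p(n')$. We can therefore define
$$
\varrho(p)=\lim_{n\to\infty}J_p(n)^{1/n}=\inf_{n\ge1}J_p(n)^{1/n},\qquad
\kappa=\sup\{p>0:a^p\varrho(p)<1\}. \tag{4}
$$
Let $\varrho^{\mathcal R}(p)$ be the same rate for the subnetwork $\mathcal R$. It is zero if $\mathcal R$ is a single agent.

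**Lemma 2.2.** The following hold.

- (a) $\varrho_{\rm cut}\le\varrho(p)\le\varrho_{\rm lead}$.
- (b) $\varrho(p)$ is nonincreasing and tends to $\varrho_{\rm cut}$ as $p\to\infty$.
- (c) $\varrho(p)\le\max\{\varrho^{\mathcal R}(p),\varrho_{\rm cut}\}$.
- (d) $\kappa\in(0,\infty]$, and $a^p\varrho(p)<1$ if and only if $p<\kappa$.

*Proof.* (a) If two disjoint sets stay closed, two rows have disjoint supports and $\delta(M)=1$. This gives the lower bound. For the upper bound, fix an agent $r$ attaining the minimum in (1). Each agent puts all weight on $r$ if it has been reached by $r$, and on itself otherwise. The unreached set shrinks fewer than $N$ times and, while nonempty, is closed in every other round. Counting as in Lemma 2.1 gives the bound.

(b) Monotonicity follows from $\delta\le1$. Uniform weights on all permitted indices give $\delta\le1-1/N$ on a broadcast window. Hence $J_p(n)\le(1-1/N)^p+C\tilde\varrho^{\,n}$ for any $\tilde\varrho>\varrho_{\rm cut}$, with $C$ independent of $p$. Let $p\to\infty$ in $\varrho(p)\le J_p(n)^{1/n}$, and then let $n\to\infty$.

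(c) Take $\tilde\varrho$ larger than the maximum, and an $n$-round rule on $\mathcal R$ with cost at most $\tilde\varrho^{\,n}$. Let the roots iterate it. The convex hulls of their weight vectors after $b$ blocks are nested, and the $p$th moment of their diameter is at most $\tilde\varrho^{\,bn}$.

At time $mn$, each agent outputs the vector of a root ancestor $(j,bn)$ with $b$ largest, or its own unit vector if there is none. The source of a broadcast window is a root. So, if $b$ is the last index with $(bn,mn]$ broadcast, all outputs lie in the $b$th hull, and $((b+1)n,mn]$ is not broadcast. Lemma 2.1 and the Markov property give
$$
J_p(mn)\le C\tilde\varrho^{\,mn}+C\sum_{b<m}\tilde\varrho^{\,bn}\tilde\varrho^{\,(m-b-1)n}.
$$
Hence $\varrho(p)\le\tilde\varrho$.

(d) The inequality holds exactly when some rule with $n\ge1$ has $\max_\ell\mathbb E_\ell(a^n\delta(M))^p<1$. This condition is open in $p$ and passes to smaller $p$ by Jensen's inequality. It holds for small $p$ by (a). ∎

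## III. Main Results

In this section we show that $\kappa$ is the optimal failure exponent. We then address the disturbance tolerance and the evaluation of $\kappa$.

**Theorem 3.1.** Consider the system (2) with $w=0$, under Assumptions 2.1 and 2.2, and with any initial mode $\ell$.

- (i) For every $p\in(0,\kappa)$, there are a distributed protocol and constants $C,r_0>0$ such that, for all initial states and all $r\in(0,r_0]$,
$$
\Pr\nolimits_\ell\Big\{\sup_t d(t)>r\ \text{ or }\ d(t)\not\to0\Big\}\le C\,\big(d(0)/r\big)^p.
$$
- (ii) If $\kappa<\infty$, there are $c,\varepsilon_0>0$ with the following property. For every distributed protocol and every $\varepsilon\in(0,\varepsilon_0]$, some initial state with $d(0)\le\varepsilon$ satisfies
$$
\Pr\nolimits_\ell\{d(t)\not\to0\}\ge c\,\varepsilon^\kappa.
$$

Consequently, with $\log0=-\infty$,
$$
\lim_{\varepsilon\to0}\frac{\log F(\varepsilon)}{\log\varepsilon}=\kappa.
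$$

Item (ii) does not follow directly from (3). A controller may give up on a rare event, which costs little probability but destroys the decay of the moments. One would like to restart after such an event, but the agents do not share the time at which it occurred. The next lemma resolves this difficulty.

**Lemma 3.2 (Restart).** Under Assumption 2.1, fix $a>1$ and $p>0$. There is $c>0$ for which the following holds. Let $R\ge1$, and let $f(k)$ be a $k$-round rule for each $k\ge0$. Call an arc $(j,k-1)\to(i,k)$ *bad* if
$$
\|f_i(k)-f_j(k-1)\|_{\rm tv}>(a-1)Ra^{-k}.
$$
Let $\mathcal B$ be the event that some arc is bad, and let $\mathcal N=\{a^k\delta(f(k))\not\to0\}$. Then, for every $\ell$:

- (a) if $a^p\varrho(p)\ge1$, then $\Pr_\ell(\mathcal B\cup\mathcal N)\ge cR^{-p}$;
- (b) if $a^p\varrho(p)>1$, then $\Pr_\ell(\mathcal B)\ge cR^{-p}$.

*Proof.* All distances in this proof are in total variation.

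*Step 1: Alarms.* A node is *alarmed* if its view contains a bad arc, and *quiet* otherwise. This status is determined by the view, and all ancestors of a quiet node are quiet. Summing along a path gives
$$
\|f_i(k)-f_j(l)\|_{\rm tv}\le Ra^{-l}\quad\text{if }(j,l)\preceq(i,k)\text{ and }(i,k)\text{ is quiet}. \tag{5}
$$
Let $\tau\ge1$ be the first time $k$ at which some node is alarmed or $\delta(f(k))>4Ra^{-k}$. This is a stopping time.

If $(\tau,k]$ is broadcast with source $r$, then some node at time $k$ is alarmed. Indeed, otherwise all nodes at time $\tau$ are quiet. By (5), both $f_i(\tau)$ and $f_r(\tau)$ are then within $Ra^{-\tau}$ of $f_i(k)$, for every $i$. This gives $\delta(f(\tau))\le4Ra^{-\tau}$, contradicting the definition of $\tau$. Since broadcast windows recur almost surely,
$$
\Pr\nolimits_\ell\{\tau<\infty\}\le\Pr\nolimits_\ell(\mathcal B). \tag{6}
$$

*Step 2: Reductions.* Suppose $a^p\varrho_{\rm cut}\ge1$, and let $n$ be the least integer with $a^n>4R$. If two disjoint sets stay closed for $n$ rounds, then $\delta(f(n))=1$ and $\tau\le n$. By (6),
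$$
\Pr\nolimits_\ell(\mathcal B)\ge c\varrho_{\rm cut}^n\ge c(4aR)^{-p},
$$
which proves both claims.

We may thus assume $a^p\varrho_{\rm cut}<1$. Under either hypothesis, Lemma 2.2(c) gives $\varrho^{\mathcal R}(p)\ge\varrho(p)>0$. Restricting the rules to $\mathcal R$ can only shrink $\mathcal B$ and $\mathcal N$, and does not increase $\varrho_{\rm cut}$. Hence we may also assume that the union graph is strongly connected.

Let $\sigma\ge\tau$ be the first time at which all nodes are alarmed. There is a finite sequence of modes during which every agent reaches every other. Its first occurrence after $\tau$ produces an alarm, by Step 1, and the next disjoint occurrence spreads the alarm to everyone. Since $P$ is positive, there is $\vartheta<1$ such that, on $\{\tau<\infty\}$,
$$
\Pr\{\sigma\ge\tau+j\mid\mathcal F_\tau\}\le C\vartheta^j. \tag{7}
$$

*Step 3: Fallback values.* Let $y_i(k)=f_j(l)$, where $(j,l)$ is the latest quiet ancestor of $(i,k)$, with ties broken by label. It exists because $(i,0)$ is quiet. Then $y(k)$ is a $k$-round rule. Put
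$$
Y_k=\operatorname{diam}\{y_i(l):i\in\mathcal V,\ l\ge k\}.
$$
For $k\ge\tau$, let $\Gamma_k$ be the least $g\in\{1,\dots,k-\tau\}$ such that $(k-g,k-1]$ is doubly broadcast. Set $\Gamma_k=k-\tau+1$ if there is none. We claim that
$$
Y_k\le6Ra^{\Gamma_k-k}\qquad\text{for }\tau\le k\le\sigma. \tag{8}
$$

First suppose $\Gamma_k=k-\tau+1$. All nodes at time $\tau-1$ are quiet. Hence each value in the definition of $Y_k$ comes from a quiet node $(j,l')$ with $l'\ge\tau-1$. By (5), it is within $Ra^{1-\tau}$ of $f_j(\tau-1)$. Since $\delta(f(\tau-1))\le4Ra^{1-\tau}$, inequality (8) follows.

Otherwise, put $l_0=k-\Gamma_k$. There are broadcast windows $(l_0,l_1]$ and $(l_1,k-1]$, with sources $r_0$ and $r_1$. Because $k\le\sigma$, some node at time $k-1$ is quiet, so $(r_1,l_1)$ is quiet. This node is an ancestor of every node from time $k$ on. Each value in the definition of $Y_k$ therefore comes from a quiet node at time at least $l_1$, which has $(r_0,l_0)$ as an ancestor. Now (5) gives $Y_k\le2Ra^{-l_0}$, proving (8).

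Choose $\tilde\varrho>\varrho_{\rm cut}$ and $p'>p$ with $a^{p'}\tilde\varrho<1$. The windows defining $\Gamma_k$ lie after $\tau$. Lemma 2.1 thus gives $\Pr\{\Gamma_k>g\mid\mathcal F_\tau\}\le C\tilde\varrho^{\,g}$ on $\{\tau\le k\}$, and so $\mathbb E[a^{p'\Gamma_k}\mid\mathcal F_\tau]\le C$ there. Hölder's inequality and (7) yield
$$
\mathbb E\big[\mathbf 1_{\{k\le\sigma\}}a^{p\Gamma_k}\mid\mathcal F_\tau\big]\le C\vartheta^{(1-p/p')(k-\tau)}\quad\text{on }\{\tau\le k\}.
$$
Define
$$
b_k=(36R)^p\max_\ell\mathbb E_\ell\big[\mathbf 1_{\{\tau\le k\le\sigma\}}(k-\tau+1)^{2p}a^{p\Gamma_k}\big].
$$
Summing over $k$ and using (6), we obtain
$$
\sum_{k\ge1}b_k\le CR^p\max_\ell\Pr\nolimits_\ell(\mathcal B). \tag{9}
$$

*Step 4: Restarting without a common restart time.* Fix $n\ge1$. For every $k=1,\dots,n$, apply an optimal $(n-k)$-round rule to rounds $k+1,\dots,n$. Call its matrix $M^k$, and set $\delta_k=\delta(M^k)$. Then $\delta_n=1$ and
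$$
\mathbb E[\delta_k^p\mid\mathcal F_k]\le J_p(n-k). \tag{10}
$$
Use this rule to average both the fallback values and the alarms:
$$
z_i^k=\sum_jM^k_{ij}\,y_j(k),\qquad
\beta_i^k=\sum_jM^k_{ij}\,\mathbf 1_{\{(j,k)\text{ alarmed}\}}.
$$
Define, backwards in $k$,
$$
m_i^{n+1}=y_i(n),\qquad m_i^k=\beta_i^kz_i^k+(1-\beta_i^k)m_i^{k+1}. \tag{11}
$$
Each $m_i^1$ is determined by the view of $(i,n)$ and is a probability vector with the required support. Thus $m^1$ is an $n$-round rule.

Let $\Delta_k=\delta(m^k)$. We have
$$
m_i^k-m_j^k=\beta_i^k(z_i^k-z_j^k)+(1-\beta_i^k)(m_i^{k+1}-m_j^{k+1})+(\beta_i^k-\beta_j^k)(z_j^k-m_j^{k+1}).
$$
Here $\|z_i^k-z_j^k\|_{\rm tv}\le\delta_kY_k$ and $|\beta_i^k-\beta_j^k|\le\delta_k$. Moreover, $z_j^k$ and $m_j^{k+1}$ lie in a convex set of diameter $Y_k$. It follows that:

- $\Delta_k\le\Delta_{k+1}+2\delta_kY_k$ for every $k\le n$;
- $\Delta_k=\Delta_{k+1}$ for $k<\tau$, since then all $\beta_i^k=0$;
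- $\Delta_\sigma\le\delta_\sigma Y_\sigma$ if $\sigma\le n$, since then all $\beta_i^\sigma=1$.

On $\{\tau>n\}$ we get $\Delta_1=\delta(f(n))$. On $\{\tau\le n\}$, we use $\Delta_{n+1}\le\delta_nY_n$, inequality (8), and $\sum_{j\ge1}j^{-2}<2$ to get
$$
\Delta_1\le3\sum_{k=\tau}^{\min(\sigma,n)}\delta_kY_k
\le36R\max_{\tau\le k\le\min(\sigma,n)}(k-\tau+1)^2\,\delta_k\,a^{\Gamma_k-k}. \tag{12}
$$

*Step 5: A renewal inequality.* Put $H_n=a^{pn}J_p(n)$. Raise (12) to the power $p$ and bound the maximum by the sum. In the $k$th term, every factor except $\delta_k$ is $\mathcal F_k$-measurable, including the indicator of $\{\tau\le k\le\sigma\}$. By (10),
$$
H_n\le s_n+\sum_{k=1}^nb_kH_{n-k},\qquad
s_n=\max_\ell\mathbb E_\ell\big[\mathbf 1_{\{\tau>n\}}\big(a^n\delta(f(n))\big)^p\big]. \tag{13}
$$
The integrand in $s_n$ is at most $(4R)^p$.

Suppose $\Pr_\ell(\mathcal B)<cR^{-p}$ for some $\ell$. For $c$ small enough, comparability of the initial modes and (9) give $\sum_kb_k\le1/2$. Induction in (13) gives $H_n\le2(4R)^p$, so $a^p\varrho(p)\le1$. This proves (b).

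If also $\Pr_\ell(\mathcal N)<cR^{-p}$, the reverse Fatou lemma gives $\limsup s_n\le1/4$ for $c$ small enough. Then (13) implies $\limsup H_n\le\frac14+\frac12\limsup H_n$. Hence $H_n<1$ for some $n\ge1$, and (4) gives $a^p\varrho(p)<1$. This proves (a). ∎

*Proof of Theorem 3.1.* **(i)** We keep the disturbance in the calculation for later use. As in dynamic synchronization schemes [13], we separate agreement from tracking.

Since $\|e^{Anh}\|^{1/n}\to a$, we can choose $n$, with $T=nh$, such that
$$
\|e^{AT}\|^pJ_p(n)<1. \tag{14}
$$
Choose $K$ with $A+BK$ Hurwitz. Between the instants $bT$, $b=0,1,\dots$, agent $i$ runs
$$
u_i=Ke_i,\qquad\dot e_i=Ae_i+B\,\mathrm{sat}(Ke_i),\qquad e_i(0)=0.
$$
The variable $\xi_i=x_i-e_i$ then obeys $\dot\xi_i=A\xi_i+Dw_i$. Let $\xi_i^b$ be its value just after time $bT$. Let $Z_b=\max_{i,j}\|\xi_i^b-\xi_j^b\|$, and let $\omega_b^2$ be the disturbance energy on $[bT,(b+1)T]$.

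If $(j,i)$ is active at a sampling instant $t\in(bT,(b+1)T]$, agent $i$ can compute
$$
e^{-A(t-bT)}(\xi_j-\xi_i)(t^-)=\xi_j^b-\xi_i^b+O(\omega_b).
$$
Summing along a path, it obtains an estimate $\hat\xi_{ji}=\xi_j^b-\xi_i^b+O(\omega_b)$ whenever $(j,bn)\preceq(i,(b+1)n)$. Let $M$ be the matrix of an optimal $n$-round rule on this block. At time $(b+1)T$, the agent resets
$$
e_i\leftarrow e_i-e^{AT}\sum_jM_{ij}\hat\xi_{ji}. \tag{15}
$$
The jump has norm at most $C(Z_b+\omega_b)$, and $\xi_i^{b+1}=e^{AT}\sum_jM_{ij}\xi_j^b+O(\omega_b)$. Therefore
$$
Z_{b+1}\le\|e^{AT}\|\,\delta(M)Z_b+C\omega_b.
$$
Using (14) and $(x+y)^p\le(1+\eta)x^p+C_\eta y^p$ with small $\eta$, we obtain $\mathbb E_\ell Z_{b+1}^p\le\vartheta\,\mathbb E_\ell Z_b^p+C\omega_b^p$ for some $\vartheta<1$. Summation gives
$$
\mathbb E_\ell\sum_b(Z_b+\omega_b)^p\le C\Big(d(0)^p+\sum_b\omega_b^p\Big). \tag{16}
$$

Suppose $\sum_b(Z_b+\omega_b)^p\le(c_1r)^p$. The jumps (15) are then at most $Cc_1r$ and tend to zero. Since $A+BK$ is Hurwitz, the unsaturated equation for $e_i$ has $\|e_i\|\le Cc_1r$ and $e_i\to0$. For $c_1$ and $r_0$ small, this solution never saturates and is the actual one. On block $b$,
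$$
d(t)\le C(Z_b+\omega_b)+2\max_i\|e_i(t)\|.
$$
Hence $d(t)\le r$ for all $t$, and $d(t)\to0$. Markov's inequality and (16) now give
$$
\Pr\nolimits_\ell\Big\{\sup_td(t)>r\text{ or }d(t)\not\to0\Big\}\le\frac C{r^p}\Big(d(0)^p+\sum_b\omega_b^p\Big). \tag{17}
$$
Setting $w=0$ proves (i).

**(ii)** We extract averaging rules from an arbitrary protocol. Choose a complex row vector $\psi$ and a real vector $v$ with
$$
\psi A=\mu\psi,\qquad\operatorname{Re}\mu=\lambda,\qquad\psi v=1.
$$
The variable $\zeta_i(t)=e^{-\mu t}\psi x_i(t)$ has derivative $e^{-\mu t}\psi B\,\mathrm{sat}(u_i)$. It therefore converges, and
$$
|\zeta_i(t)-\zeta_i(\infty)|\le Le^{-\lambda t}, \tag{18}
$$
with $L>0$ independent of the protocol. We say that a trajectory *escapes* if the limits $\zeta_i(\infty)$ are not all equal. In that case $d(t)$ grows exponentially.

Fix any states $\bar x_i$. Along the same sequence of modes, consider the runs $r=0,\dots,N$ with
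$$
x_i^r(0)=\bar x_i+\varepsilon v\,\mathbf 1_{\{i\le r\}}.
$$
For $r=1,\dots,N$, put
$$
g_{ir}(k)=\varepsilon^{-1}\operatorname{Re}\big(\zeta_i^r(kh)-\zeta_i^{r-1}(kh)\big).
$$
By (P2), runs $0$ and $N$ have the same inputs and the same disagreement, so $\sum_rg_{ir}(k)=1$. By (P1), $g_i(k)$ is a function of the view of $(i,k)$, and $g_{ir}(k)=0$ unless $(r,0)\preceq(i,k)$. Hence
$$
f_{ir}(k)=|g_{ir}(k)|\big/\|g_i(k)\|_1
$$
defines a $k$-round rule. Since $\|g_i(k)\|_1\ge1$,
$$
\|f_i(k)-f_j(l)\|_{\rm tv}\le\|g_i(k)-g_j(l)\|_1.
$$

If no run escapes, (18) gives $\|g_i(k)-g_j(k-1)\|_1\le4aNLa^{-k}/\varepsilon$ for all $i,j,k$. Thus no arc is bad for
$$
R=\frac{4aNL}{(a-1)\varepsilon},
$$
and $R\ge1$ for small $\varepsilon$. If all runs reach consensus, then also $a^k\delta(f(k))\to0$, because $a^k|\zeta_i^r-\zeta_j^r|=|\psi(x_i^r-x_j^r)|$ at time $kh$. Lemma 3.2 gives
$$
\sum_{r=0}^{N-1}\Pr\nolimits_\ell\{\text{run }r\text{ has }d(t)\not\to0\}\ge c\varepsilon^p\quad\text{if }a^p\varrho(p)\ge1, \tag{19}
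$$
$$
\sum_{r=0}^{N-1}\Pr\nolimits_\ell\{\text{run }r\text{ escapes}\}\ge c\varepsilon^p\quad\text{if }a^p\varrho(p)>1. \tag{20}
$$
The constants do not depend on the protocol, on $\ell$, or on $\bar x$.

By Lemma 2.2(d), inequality (19) applies with $p=\kappa$. Taking $\bar x=0$ and $\|v\|=1$ proves (ii). The limit follows from (i) and (ii). ∎

**Remark 1.** Extracting a communication scheme from a controller is in the spirit of Sahai and Mitter [14]. Step 3 uses the freshest available information, as in [6]. Recursion (11) is a fractional version of the reduction from multivalued to binary agreement [15]. Step 5 has an analogue in the passage from multiscale to single-scale moduli in [16].

**Remark 2.** If one mode has no spanning tree, then $\varrho_{\rm cut}>0$ and $\kappa<\infty$. By (20), no protocol then gives mean-square consensus on a neighborhood of agreement. The appropriate replacement is the radius on which consensus holds with probability at least $1-\eta$. Its optimal value is $\eta^{1/\kappa+o(1)}$ as $\eta\to0$.

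The same obstruction affects the continuously coupled example of [1], which has a mode without edges. Starting in that mode with $\psi(x_i-x_j)\ne0$, a long stay drives $|\psi(x_i-x_j)|$ above $2L$ with positive probability, and the trajectory escapes. The confinement of every trajectory and the mean-square convergence asserted in [1, Theorem 3.1] therefore cannot hold for that example.

### A. Consequences for Design

#### 1) Disturbance tolerance

The rate $\varrho(2)$ decides whether any disturbance energy can be tolerated.

**Corollary 3.3.** Let Assumptions 2.1 and 2.2 hold.

- (i) Suppose $a^2\varrho(2)<1$, that is, $\kappa>2$. For each $p\in[2,\kappa)$, the protocol of Theorem 3.1(i) satisfies
$$
\Pr\nolimits_\ell\Big\{\sup_td(t)>r\text{ or }d(t)\not\to0\Big\}\le C\,\frac{d(0)^p+\rho^{p/2}}{r^p}
$$
for all $r\in(0,r_0]$ and all disturbances of energy at most $\rho$.
- (ii) Suppose $a^2\varrho(2)>1$, and $\psi D\ne0$ for a left eigenvector $\psi$ whose eigenvalue has real part $\lambda$. For every protocol, every initial state, and every $\rho>0$, there is a deterministic disturbance of energy at most $\rho$ under which $d(t)\to\infty$ almost surely.

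*Proof.* Item (i) follows from (17), since $\sum_b\omega_b^p\le\rho^{p/2}$ for $p\ge2$.

For (ii), monotonicity of $\varrho$ gives some $p\in(0,2)$ with $a^p\varrho(p)>1$. Choose a real square-integrable signal $\bar w$ on $[0,h]$ such that $v=\int_0^he^{-At}D\bar w(t)\,dt$ has $\psi v\ne0$. Rescale $\psi$ so that $\psi v=1$.

Let $\varepsilon_j=\varepsilon_1j^{-1/p}$. Let $r_1,r_2,\dots$ be uniform on $\{0,\dots,N-1\}$, independent of each other and of the modes. At sampling instants $0=t_1<t_2<\cdots$, chosen below, apply the pulse $\varepsilon_j\bar w(t-t_j)$ to the agents $i\le r_j$. Since $\sum_j\varepsilon_j^2<\infty$, the total energy is at most $\min(\rho,1)$ for small $\varepsilon_1$.

By (18) and the Cauchy–Schwarz inequality, there is a level $\Theta$ with the following property. Once some $|\psi(x_i-x_{i'})|$ exceeds $\Theta$, we have $d(t)\to\infty$ for all subsequent inputs and all disturbances of energy at most one.

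Condition on the modes up to $t_j$ and on $r_1,\dots,r_{j-1}$. The existing records become constants, so the continuation is a protocol in the sense of Definition 1. From the next sampling instant on, the pulse has the same effect as adding $\varepsilon_jv$ to the affected states at time $t_j$. By (20), without further pulses the trajectory escapes with conditional probability at least $c\varepsilon_j^p/N$.

There are finitely many conditioning histories. We can therefore choose a deterministic $t_{j+1}\ge t_j+h$ by which $\Theta$ is exceeded with conditional probability at least $c\varepsilon_j^p/(2N)$, for each of them. Since $\sum_j\varepsilon_j^p=\infty$, the level is exceeded almost surely. By Fubini's theorem, this remains true for some fixed sequence $(r_j)$. ∎

#### 2) Evaluation of the exponent

When $\varrho_{\rm cut}>0$, Lemma 2.2(a) gives
$$
\kappa\le\kappa_{\rm cut}:=\frac{\log(1/\varrho_{\rm cut})}{\lambda h}.
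$$
This is the value suggested by the cut conditions in [6]–[8]. To state when it is attained, let $X,X'$ be independent Bernoulli variables that vanish with probability $Q$, and define
$$
\chi_p(Q)=\min_{\alpha,\beta\in\mathbb R}\mathbb E|1-\alpha X-\beta X'|^p.
$$

**Corollary 3.4.** Let Assumptions 2.1 and 2.2 hold, with $\varrho_{\rm cut}>0$.

- (i) Suppose every graph is undirected or balanced, or some agent has no incoming edge in any mode. Then $\varrho(p)=\varrho_{\rm cut}$ for all $p$, and $\kappa=\kappa_{\rm cut}$.
- (ii) For every fixed network and sampling period, $\kappa/\kappa_{\rm cut}\to1$ as $\lambda\to0$.
- (iii) Consider a connected undirected graph of edge connectivity $k_0$. Suppose each direction of each edge is lost with probability $q\in(0,1)$, independently across directions, edges, and rounds. With $Q=q^{k_0}$,
$$
\varrho_{\rm cut}=Q^2<\chi_p(Q)\le\varrho(p)\le Q,\qquad\chi_2(Q)=\frac Q{2-Q}.
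$$
In particular, $\kappa<\kappa_{\rm cut}$. If $Q\le1/2$ and $a\ge1/Q$, then $\kappa=\kappa_{\rm cut}/2$. If $N=2$, then $\varrho(p)=\chi_p(q)$.

*Proof.* (i) In a balanced graph, which includes the undirected case, the complement of a proper closed set is closed. Thus $\varrho[U]=\varrho[U,\mathcal V\setminus U]$. For a leader $r\notin U$, we have $\varrho[U]=\varrho[U,\{r\}]$. In both cases $\varrho_{\rm lead}\le\varrho_{\rm cut}$, and Lemma 2.2(a) applies.

(ii) Fix $0<t<\log(1/\varrho_{\rm cut})$ and put $p=t/(\lambda h)$. By Lemma 2.2(b), $a^p\varrho(p)\to e^t\varrho_{\rm cut}<1$. Hence $\kappa\lambda h>t$ for small $\lambda$.

(iii) Every nonempty proper set has at least $k_0$ incoming edges, with equality for both sides $U,U'$ of a minimum cut. Thus $\varrho_{\rm cut}=Q^2$ and $\varrho_{\rm lead}=Q$.

Let $X_k$ and $X_k'$ indicate that some edge into $U$, respectively into $U'$, works in round $k$. Generate each round by first drawing the edges inside the two sides, together with a pattern for each direction across the cut, conditioned to be nonempty. The independent bits $X_k,X_k'$ then decide whether these patterns are used. Condition on everything except the bits.

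Fix an $n$-round rule and agents $i\in U$, $j\in U'$. Let $S_k$ be the value of $\sum_{r\in U}(M_{ir}-M_{jr})$ when all bits after round $k$ are replaced by zero. Then $S_0=1$ and $|S_n|\le\delta(M)$. With the later bits equal to zero, the view of $(i,n)$ does not depend on $X_k'$, and that of $(j,n)$ does not depend on $X_k$. Therefore
$$
S_k=S_{k-1}-\alpha_kX_k-\beta_kX_k',
$$
where $\alpha_k,\beta_k$ depend only on earlier bits. This gives $\mathbb E|S_k|^p\ge\chi_p(Q)\,\mathbb E|S_{k-1}|^p$, and hence $\varrho(p)\ge\chi_p(Q)$.

Substituting $(t_1,t_2,t_3)=(1-\alpha,\,1-\beta,\,\alpha+\beta-1)$ gives
$$
\chi_p(Q)=Q^2+\min_{t_1+t_2+t_3=1}\Big[Q(1-Q)\big(|t_1|^p+|t_2|^p\big)+(1-Q)^2|t_3|^p\Big].
$$
The minimum is positive, and for $p=2$ the expression equals $Q/(2-Q)$. For $p\le1$ we have $\sum|t_i|^p\ge1$, so the expression equals $Q$ when $Q\le1/2$. If also $a\ge1/Q$, then $a^pQ=1$ has its root in $(0,1]$, and this root is $\kappa=\kappa_{\rm cut}/2$. In all cases $a^p\varrho(p)>1$ at $p=\kappa_{\rm cut}$. By monotonicity of $\varrho$, this also holds slightly below that value, so $\kappa<\kappa_{\rm cut}$.

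Finally, a minimizer can be chosen with all $t_i\ge0$, so that $\alpha,\beta\in[0,1]$. For $N=2$, the one-round rule with rows $(1-\alpha X,\alpha X)$ and $(\beta X',1-\beta X')$ attains $\chi_p(q)$. ∎

**Remark 3.** For $p\ge1$, synthesis consists of solving the convex problem (3) for increasing $n$ until (14) holds. By Theorem 3.1, this procedure terminates exactly when $F(\varepsilon)=o(\varepsilon^p)$. The number of variables grows exponentially with $n$. The computation is off-line, and the resulting protocol needs only $e_i$ and the data of the current block.

## IV. Numerical Examples

**Example 4.1.** We take the three agents of [1], now exchanging information with period $h$. They have
$$
A=\begin{bmatrix}0.1&-0.1\\0.1&-3\end{bmatrix},\qquad
\Pi=\nu\begin{bmatrix}-2&1&1\\2&-4&2\\1&1&-2\end{bmatrix},
$$
with $B=\mathrm{diag}(5,1)$, $D=I$, and $\lambda\approx0.0968$. The parameter $\nu$ scales the switching frequency. Mode 1 has edges $2\to3$ and $3\to1$, mode 2 has no edges, and mode 3 has the edge $3\to2$.

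Every nonempty set avoiding agent 2 is closed exactly in modes 2 and 3, and the set $\{2,3\}$ is always closed. Hence $\varrho_{\rm lead}=\varrho_{\rm cut}$, and both equal the spectral radius of $e^{\Pi h}$ restricted to those two modes. For $\nu=1$ and $h=0.1$, this radius is about $0.891$, so $\kappa\approx11.9$. As $h\to0$,
$$
\kappa\to\frac{(3-\sqrt3)\,\nu}{\lambda}\approx13.1\,\nu.
$$
In this limit the optimal exponent is proportional to the frequency of interactions, and the threshold for disturbance tolerance is $\nu\approx0.153$.

**Example 4.2.** Two agents lose each message independently with probability $q=0.1$. Then $\varrho(2)=1/19$, attained by giving weight $1/(2-q)$ to a received value. When disturbances act on the fastest mode, the threshold for tolerating them is $a=\sqrt{19}\approx4.36$. Making one agent a fixed leader lowers it to $\sqrt{10}\approx3.16$, while the cut condition would predict $10$.

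For the complete graph on four agents with $q=1/2$, we obtain $1/15\le\varrho(2)\le1/8$ and $\varrho_{\rm cut}=1/64$. For $\sqrt{15}<a<8$, the cut condition $a^2\varrho_{\rm cut}<1$ holds, and yet no protocol tolerates any positive energy acting on the fastest mode.

## V. Conclusions

We determined the optimal failure exponent for consensus of unstable, saturated, stabilizable linear agents over sampled directed networks that satisfy Assumption 2.1. The dynamics enter only through the fastest mode, and the network only through its optimal averaging rate. That rate also gives the threshold for finite-energy disturbances, and it can be strictly worse than the cut value. We did not treat continuous exchange, uncertain transition rates, or disturbances in the boundary case $a^2\varrho(2)=1$. These questions, and the efficient evaluation of $\varrho(p)$ for general directed networks, are left for future work.
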